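# The Exact Convergence Time of Adaptive GROUSE

Claude

*Autonomous unpublished manuscript*

*Abstract*—Adaptive GROUSE learns a $d$-dimensional subspace of $\mathbb R^n$ from $m>d$ adaptively chosen linear measurements of each data vector. We determine how long it takes from a random start. For a broad class of data and dimensions, reaching determinant similarity $\zeta^*$ takes $\frac{(n-d)d}{m-d}\log\frac{d}{1-\zeta^*}$ iterations to leading order. This removes a factor of nearly $d\log n$ from the previous bound on the initial phase, and the dependence on the failure probability becomes logarithmic. A lower bound with the same leading constant holds for every data sequence. We also derive the limiting learning curve, which does not depend on the data distribution.

## I. INTRODUCTION

When only a few linear measurements of each vector in a stream can be acquired, the current subspace estimate can guide the choice of measurements. Ongie, Hong, Zhang and Balzano [1] applied this idea to the GROUSE algorithm [2], [3]. They measure along the estimate and along $m-d$ random directions orthogonal to it. Their main theorem states that determinant similarity $\zeta^*$ is reached, with failure probability $2\rho$, after a number of iterations of order

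$$\frac{nd}{m-d}\left[\frac d\rho\log\frac nd+\log\frac1{\rho(1-\zeta^*)}\right].\tag{1}$$

Their simulations show faster early progress than their analysis predicts.

We show that, for the same algorithm and under the conditions in Section IV, the correct bracket in (1) is $\log\frac d{1-\zeta^*}+O(\log\frac2\rho)$. In particular, the random start costs no factor of $\log n$. We prove a matching lower bound and identify the whole trajectory:

$$\zeta_t\approx\left(1-e^{-\frac{(m-d)t}{(n-d)d}}\right)^d .$$

### A. Related Work

The closest result is [1, Theorem 1]. The determinant similarity, the step size, and the one-step determinant ratio used below come from Zhang and Balzano [3], [4]. For fully observed vectors, Balzano [5] improved the guarantees for GROUSE through its equivalence with Oja's method. Analyses of that method, such as [6], [7], track the tangents of the principal angles, as we do in a regularized form.

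Saad-Falcon, Ancelin and Romberg [8] combine the design of [1] with Oja's update for $d=1$, $m=2$. They allow noise and obtain a $1/t$ rate after a warm-up of order at least $n\log n$. Wang, Eldar and Lu [9] derive limiting curves for GROUSE with non-adaptive entrywise sampling, for fixed $d$ and $O(n)$ iterations. We know of no earlier sharp iteration count for Adaptive GROUSE of general rank.

## II. PROBLEM FORMULATION

Let $U\in\mathbb R^{n\times d}$ have orthonormal columns and range $S=\mathcal R(U)$. At time $t=0,1,\dots$ we choose $A_t\in\mathbb R^{m\times n}$ and observe $A_tx_t$, where $x_t=Uw_t\neq0$. The estimate of $S$ is $\mathcal R(U_t)$, where $U_t$ has orthonormal columns. Write

$$N=n-d,\quad k=m-d\ge1,\quad \sigma=\frac{k}{Nd},\quad P_t=U_tU_t^T,\quad M_t=U^TP_tU .$$

The eigenvalues of $M_t$ are $\cos^2\phi_i$, where $\phi_1,\dots,\phi_d$ are the principal angles between $\mathcal R(U_t)$ and $S$. A hat denotes normalization to unit length, and $s_t=\hat w_t$.

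## III. ADAPTIVE GROUSE

### A. Algorithm and measurement design

Draw $G_t\in\mathbb R^{n\times k}$, and set $B_t=(I-P_t)G_t$ and $A_t=[U_t\ B_t]^T$. The measurements determine $p_t=P_tx_t$ and $r_t=B_tB_t^Tx_t$. With the step angle $\theta_t=\arctan(\|r_t\|/\|p_t\|)$ of [3], the update is

$$U_{t+1}=U_t+(\hat z_t-\hat p_t)\,\hat p_t^TU_t,\qquad z_t=p_t+r_t .$$

Let $\mathcal F_t$ be generated by $U_0$ and $(w_i,G_i)_{i<t}$.

### B. Geometry of one iteration

Within an iteration we drop $t$ and mark updated quantities with a prime. The update is scale invariant, so take $\|x\|=1$. Define

$$x_\perp=x-p,\quad c=\|p\|^2=s^TMs,\quad q=1-c,\quad a=\frac{\|G^Tx_\perp\|^2}{q},\quad D=c+aq,\quad h=\frac{aq}{ND^2}.$$

Then $r=ax_\perp+\xi$, where $\xi$ lies in the $(N-1)$-dimensional space orthogonal to $\mathcal R(U_t)$ and $x$.

Suppose $G$ has fresh $\mathcal N(0,1/N)$ entries, and condition on $\mathcal F_t$ and $s$. Then $Na\sim\chi^2_k$. Given $a$, the vector $\xi$ is a centered isotropic Gaussian on that space, with variance $aq/N$ per coordinate. Thus $\|\xi\|^2=aq\omega$ with $N\omega\sim\chi^2_{N-1}$, and $a,\omega,\hat\xi$ are independent.

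Let $W$ be an orthonormal basis of $\mathcal R(U_t)\cap x^\perp$. The update replaces the orthonormal basis $(\hat p,W)$ by $(\hat z,W)$. Let $\mathcal Y$ be the $N$-dimensional space orthogonal to $x$ and $W$. For some unit $v\in\mathcal Y$,

$$p=cx+\sqrt{cq}\,v,\qquad z=Dx+(1-a)\sqrt{cq}\,v+\xi,\qquad \xi\in\mathcal Y\cap v^\perp.\tag{2}$$

## IV. MAIN RESULTS

**Assumption 1.** For every $t$, $\mathbb E[s_ts_t^T\mid\mathcal F_t]=I/d$.

**Assumption 2.** $\mathcal R(U_0)$ is uniformly distributed. The entries of $G_t$ are i.i.d. $\mathcal N(0,1/N)$, independent of $\mathcal F_t$ and $w_t$.

Assumption 1 requires neither independence over time nor moments of $\|w_t\|$. In [1], isotropy is imposed on $w_t$ instead of $s_t$, but that alone cannot give a uniform bound. To see this, take $d=2$ and let $w_t=\pm e_2/\sqrt b$ with probability $b$, and $w_t=\pm e_1/\sqrt{1-b}$ otherwise. As $b\to0$, only one direction appears within any given horizon.

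Assumption 2 is the design used in the experiments of [1]. We do not treat the other sub-gaussian designs allowed there. The next assumption is needed only for the sharpest statements.

**Assumption 3.** For some $\kappa\in(0,1)$, either $k\ge\kappa d$, or

$$\mathbb P(\|\Pi s_t\|^2<\kappa\mid\mathcal F_t)\le\kappa^{-1}e^{-\kappa d}$$

for every $t$ and every $\mathcal F_t$-measurable orthogonal projector $\Pi$ of rank at least $d/2$.

This holds for all data when $m\ge2d$. By the Hanson–Wright inequality, it also holds for all $m>d$ when the weights have i.i.d. symmetric sub-gaussian entries.

**Definition 1.** The *determinant similarity* and the *secant error* at time $t$ are

$$\zeta_t=\prod_i\cos^2\phi_i,\qquad \Psi_t=\sum_i(\sec\phi_i-1).$$

Fix $\alpha\in(1/2,1)$. The letter $C$ denotes constants that depend only on $\alpha$, and on $\kappa$ when Assumption 3 is used. **We assume $n\ge Cm$ throughout.** We begin with the progress made in one iteration.

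**Lemma 1.** *Under Assumptions 1 and 2, with $\gamma=\sigma(1-3(k+3)/N)$,*

$$\mathbb E\left[\frac{\Psi_{t+1}}{1+h_t}\,\Big|\,\mathcal F_t\right]\le(1-\gamma)\Psi_t .$$

By comparison, [1, Lemma 1] guarantees a relative gain in $\zeta_t$ of at most about $\sigma$, however far the estimate is from $S$. Lemma 1 contracts the whole error at that rate, up to factors $1+h_t$ whose product we bound over the entire run.

To state the main theorem, let $\zeta^*,\rho\in(0,1)$ and put

$$L=\log\frac1{1-(\zeta^*)^{1/d}}\le\log\frac d{1-\zeta^*},\qquad \varepsilon=\sqrt{\frac nd}\Big(\frac mn\Big)^{\alpha}\log^2(2d).$$

**Theorem 1.** *Under Assumptions 1 and 2, $\mathbb P(\zeta_K\ge\zeta^*)\ge1-\rho$ whenever*

$$K\ge\Big(1+\frac{Cm}n\Big)\frac{(n-d)d}{m-d}\left[L+\log(1+\varepsilon)+C\log\frac2\rho+\frac{Cd}{m-d}\right].$$

*If Assumption 3 also holds, the last term in the bracket can be dropped.*

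We always have $\log(1+\varepsilon)\le\frac12\log n+O(1)$. If $m\le n^{-b}\sqrt{nd}$ for a fixed $b>0$, then $\varepsilon\to0$ as $n\to\infty$, for $\alpha$ close enough to one. This covers, for example, $m\le d\log n$ with $d\le n^{0.99}$.

The next result shows that the leading constant is exact.

**Theorem 2.** *Under Assumption 2 alone, for any nonzero data in $S$, $\mathbb P(\max_{t\le K}\zeta_t\ge\zeta^*)\le\rho$ whenever*

$$0\le K\le\Big(1+\frac{Cm}n\Big)^{-1}\frac{(n-d)d}{m-d}\left[L-C\sqrt{\frac dn}-\frac1d\log\frac1\rho\right].$$

The remaining additive gap closes in the limit.

**Theorem 3.** *Let Assumptions 1–3 hold with $\kappa$ fixed. Let $n\to\infty$, with $d$ and $m$ varying so that $\varepsilon\to0$. For any times $t=t(n)$ with $\sigma t\,m/n\to0$,*

$$e^{\sigma t}\big(1-\zeta_t^{1/d}\big)\to1\quad\text{in probability.}$$

*In particular, if $d\to\infty$ and $t=\lfloor(\log d+x)/\sigma\rfloor$ for a fixed real $x$, then $\zeta_t\to\exp(-e^{-x})$ in probability.*

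## V. PROOFS

Define

$$\Delta_t=\prod_i\sin^2\phi_i,\qquad Z_{\lambda,t}=\prod_i(1+\lambda\tan^2\phi_i),\qquad \lambda_0=\frac{4d}N,\qquad Z_t=Z_{\lambda_0,t}.$$

The AM–GM inequality gives

$$\Delta^{1/d}\le1-\operatorname{tr}M/d\le1-\zeta^{1/d}\le1-(1+\Psi/d)^{-2}\le2\Psi/d.\tag{3}$$

Since $x\in S$ and $x\perp W$, expanding the determinant along $x$ gives

$$\zeta'/\zeta=D^2/(c\|z\|^2),\qquad\|z\|^2=c+a(a+\omega)q.\tag{4}$$

Also, $\xi$ almost surely has a nonzero component orthogonal to $S+\mathcal R(U_t)$. By induction, $0\prec M_t\prec I$ almost surely, so $0<c<1$.

We use two standard facts repeatedly. The first is Ville's inequality: a nonnegative supermartingale ever exceeds $1/\rho$ times its initial mean with probability at most $\rho$. The second follows from Jensen's inequality and the factorization $\chi^2_i=B\chi^2_{i+j}$ into independent factors:

$$B\sim\mathrm{Beta}(\tfrac i2,\tfrac j2)\quad\Longrightarrow\quad\mathbb Ee^{b(i+j)B}\le(1-2b)^{-i/2}\quad(0\le b<\tfrac12).\tag{5}$$

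### A. Initialization

**Lemma 2.** *We have $\mathbb E\zeta_0^{-1/3}\le(Cn/d)^{d/3}$, $\mathbb E\Delta_0^{-2}\le e^{Cd^2/n}$ and $\mathbb EZ_0^{1/4}\le e^{Cd}$. With probability at least $1-C\rho$,*

$$\Psi_0+d\le C\rho^{-2}\sqrt{nd}\log(2d).$$

*Proof.* By Wilks' factorization [11], $\zeta_0$ is distributed as a product of independent $\mathrm{Beta}(\frac i2,\frac N2)$ variables, $1\le i\le d$. Likewise, $\Delta_0$ is a product of independent $\mathrm{Beta}(\frac{N-i+1}2,\frac d2)$ variables. The first two bounds follow from

$$\mathbb E(1+\chi^2_N/\chi_i^2)^{1/3}\le(Cn/i)^{1/3},\qquad \mathbb E(1+\chi^2_d/\chi^2_{N-i+1})^2\le1+Cd/n .$$

Next, $Z_0\le\lambda_0^de^{\operatorname{tr}M_0/\lambda_0}/\zeta_0$. Each diagonal entry of $M_0$ is $\mathrm{Beta}(\frac d2,\frac N2)$, so convexity and (5) give $\mathbb Ee^{\operatorname{tr}M_0/\lambda_0}\le2^{d/2}$. Hölder's inequality yields the third bound.

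The initial tangents are the singular values of $YX^{-1}$, for standard Gaussian $X\in\mathbb R^{d\times d}$ and $Y\in\mathbb R^{N\times d}$. Hence $\Psi_0\le\|Y\|\sum_j\varsigma_j^{-1}$, where $\varsigma_j$ is the $j$th smallest singular value of $X$. We have $\mathbb E\|Y\|\le2\sqrt n$, and $\mathbb P(\varsigma_1\le\rho/\sqrt d)\le C\rho$ by [12]. This handles $j\le3$.

For $j\ge4$, delete $l=\lfloor j/2\rfloor$ columns of $X$. The inverse Gram matrix of the remaining columns has mean trace $(d-l)/(l-1)$ [11]. By interlacing,

$$\mathbb E\varsigma_j^{-2}\le\frac{d}{(l-1)(j-l)}\le\frac{Cd}{j^2}.$$

Sum the resulting bounds on $\mathbb E\varsigma_j^{-1}$ and apply Markov's inequality. ∎

### B. Regularized determinants

Write $\mathbb E_a$ for expectation given $\mathcal F_t,s,a$. For $0<\lambda\le1$, let

$$\Gamma=\lambda(I-M)\big(M+\lambda(I-M)\big)^{-1},\qquad g=s^T\Gamma s,\qquad y=\lambda q(1-g).$$

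**Lemma 3.** *We have $y\le cg$ and*

$$\mathbb E_a\frac{Z_\lambda'}{Z_\lambda}\le1-a\,\frac{(D+(1-a)c)g-y}{D^2}+h(1-g)\operatorname{tr}\Gamma .$$

*Proof.* Put $J=UU^T+\lambda(I-UU^T)$ and $\tilde J=J-JW(W^TJW)^{-1}W^TJ$. Then $\tilde Jx=x$ and $\tilde JW=0$, so $\tilde J$ preserves $\mathcal Y$. Since $Z_\lambda=\det(U_t^TJU_t)/\zeta$, Schur complements and (4) give

$$\frac{Z'_\lambda}{Z_\lambda}=\frac{z^T\tilde Jz/D^2}{p^T\tilde Jp/c^2},\qquad \frac{c^2}{p^T\tilde Jp}=x^TU_t(U_t^TJU_t)^{-1}U_t^Tx=1-g .$$

Let $b=v^T\tilde Jv=\min_w(v+Ww)^TJ(v+Ww)\ge\lambda$. By (2), $1/(1-g)=1+qb/c$. Thus $(1-g)qb=cg$, which proves $y\le cg$.

Using $J^2=(1+\lambda)J-\lambda I$, and then interlacing $W^TJW$ with $U_t^TJU_t\preceq I$,

$$\operatorname{tr}(\tilde J|_{\mathcal Y})=\lambda N+\lambda\operatorname{tr}\big((W^TJW)^{-1}-I\big)\le\lambda N+\operatorname{tr}\Gamma .$$

Therefore (2) gives

$$\mathbb E_a\,z^T\tilde Jz\le D^2+(1-a)^2cqb+\frac{aq}N(\lambda N+\operatorname{tr}\Gamma).$$

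Multiply by $(1-g)/D^2$ and use $D-(1-a)c=a$. ∎

We now control the accumulated factors $1+h_t$ and step angles. Set

$$H_t=\sum_{i<t}\log(1+h_i),\quad H_t^{(j)}=\sum_{i<t}\log(1+h_i)\mathbf 1\{k+Nc_i\ge j\},\quad\Theta_t=\sum_{i<t}\sin^2\theta_i .$$

**Lemma 4.** *There is an absolute $\beta_0>0$ such that, for every real $j\in[1,d]$, the following are supermartingales:*

$$Z_t,\qquad Z_t^{1/(4j)}e^{\beta_0H_t^{(j)}},\qquad\zeta_t^{-1/4}e^{\beta_0\Theta_t}.$$

*Proof.* Condition on $\mathcal F_t$ and $s$. For $\lambda\ge\lambda_0$ we have $\operatorname{tr}\Gamma\le\lambda N/4$, so the last term in Lemma 3 is at most $ay/(4D^2)$. Using $y\le cg$ and $c\le D$,

$$\mathbb E_a[Z_\lambda'/Z_\lambda]\le1-g\,\frac aD\Big(\frac34-a\Big).$$

The coefficient $\frac aD(\frac34-a)$ is nonnegative for $a\le3/4$. It is at least $k/(4(k+Nc))$ on the event $k/N\le a\le1/2$, which has probability at least $0.3$. For $a>3/4$ it is at least $-4a^2/3$, and $\mathbb E[a^2;a>3/4]$ is exponentially small in $N$. Since $k/(k+Nc)\ge1/(N+1)$, we obtain

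$$\mathbb E[Z'_\lambda/Z_\lambda]\le1-\frac{kg}{20(k+Nc)}\qquad(\lambda_0\le\lambda\le1).\tag{6}$$

This proves the first claim. By Jensen's inequality, it also proves the second on steps with $k+Nc<j$.

Suppose $k+Nc\ge j$ and $\lambda=\lambda_0$. Then $y\le cg$ implies

$$g\ge\frac{dq}{Nc+d}\ge\frac{jq}{2(k+Nc)}.$$

We also have

$$\mathbb E(1+h)^{1/4}\le1+\frac{Ckq}{(k+Nc)^2}.$$

If $Nc\ge k$, this follows from $h\le Naq/(Nc)^2$. Otherwise $q\ge1/2$ and $h\le2/(Na)$, and it follows from $\mathbb E(1+2/\chi^2_k)^{1/4}\le1+C/k$. Hölder's inequality now gives, for small $\beta_0$,

$$\mathbb E\big[(Z'/Z)^{1/(4j)}(1+h)^{\beta_0}\big]\le\exp\Big(\big(4C\beta_0-\tfrac1{160}\big)\frac{kq}{(k+Nc)^2}\Big)\le1 .$$

Finally, $\mathbb E\|r\|^2\le2kq/N$ and concavity give $\mathbb E\sin^2\theta\le4kq/(k+Nc)$. Hence $\mathbb Ee^{\sin^2\theta}\le1+8kq/(k+Nc)$. At $\lambda=1$ we have $Z_\lambda=1/\zeta$ and $g=q$, so (6) and Hölder's inequality prove the third claim. ∎

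Since $Z_t\ge1$, Lemmas 2 and 4 imply that for each $j$, with probability at least $1-\rho$,

$$H_\infty^{(j)}\le C\big(d/j+\log(1/\rho)\big).\tag{7}$$

### C. Drift of the secant error

*Proof of Lemma 1.* Let $\nu$ be the arcsine law on $(0,1)$. The classical identity $\int(1+\lambda u)^{-1}d\nu(\lambda)=(1+u)^{-1/2}$ gives

$$\Psi=\tfrac12\int\lambda^{-1}\log Z_\lambda\,d\nu .$$

Put $f=s^T(M^{-1/2}-M^{1/2})s$ and $\psi=s^T(M^{-1/2}-I)s$. Comparing eigenvalues shows that $\psi+q/2\le f\le2\psi$. The same identity and Jensen's inequality give

$$\int\frac g\lambda\,d\nu=f,\qquad\int\frac y\lambda\,d\nu=q\,s^TM^{1/2}s\le q\sqrt c\le cf,\qquad\int\frac{\operatorname{tr}\Gamma}\lambda\,d\nu\le2\Psi .$$

Apply $\log u\le u-1$ to the ratio in Lemma 3, integrate, and use $c\le D$:

$$\mathbb E_a\Psi'\le(1+h)\Psi-\frac a2\left[\frac{(1-a)f}D+\frac{cf-q\sqrt c}{D^2}\right].$$

Define the decrement $\Lambda=\Psi-\mathbb E_a\Psi'/(1+h)$, and let $\iota=a+1/N$. Note that $D(1+h)\le c+\iota$, and that $D\ge1$ when $a>1$. Therefore

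$$\Lambda\ge\begin{cases}a(1-a)Q,&a\le1,\\-a^2\psi,&a>1,\end{cases}\qquad Q=\frac12\left[\frac f{c+\iota}+\frac{cf-q\sqrt c}{(c+\iota)^2}\right]\ge0.\tag{8}$$

For any $u\ge c+\iota$, the tangent bound $1/(c+\iota)\ge2/u-(c+\iota)/u^2$ yields

$$Q\ge\frac fu-\frac{q\sqrt c+\iota f}{2u^2}.\tag{9}$$

Taking $u=1+\iota$ gives $Q\ge(1-2\iota)\psi$. In both cases of (8), then, $\Lambda\ge a(1-3\iota)\psi$. Now average, using $\mathbb Ea=k/N$, $\mathbb E[a\iota]=k(k+3)/N^2$ and $\mathbb E[\psi\mid\mathcal F_t]=\Psi/d$. ∎

We need two refinements. The first gives faster contraction while all cosines are small. The second is used only for Theorem 3. It involves

$$F(c)=1-\tfrac32c^{-1/2}+\tfrac12c^{-3/2},$$

which is nonnegative, decreasing and convex on $(0,1]$.

**Lemma 5.** *(a) Let $\delta>0$ be small. If $\|M_t\|\le u$ and $4k/(\delta^2N)\le u\le\delta$, then*

$$\mathbb E\Big[\frac{\Psi'+d}{1+h}\Big|\mathcal F_t\Big]\le\Big(1-\frac{(1-6\delta)\sigma}u\Big)(\Psi+d)+\frac{d\sigma}{2u^{3/2}} .$$

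*(b) If $\ell$ is the tangent line to $F$ at a point of $[c_0,1]$, where $c_0>0$, then*

$$\mathbb E\Big[\frac{\Psi'}{1+h}\Big|\mathcal F_t\Big]\le(1-\sigma)\Psi-\sigma d\,\ell(\operatorname{tr}M/d)+O_{c_0}\big(\sigma\sqrt{k/N}\big)(\Psi+d).$$

*Proof.* (a) Here $f\ge(1-\delta)(\psi+1)$. On the event $\iota\le\delta u$, apply (9) at $(1+\delta)u$ to get

$$\Lambda\ge a(1-4\delta)(\psi+1)/u-au^{-3/2}/2 .$$

Off this event, (8) gives $\Lambda\ge-a^2\psi\mathbf 1\{a>1\}$. The claim follows by averaging, since

$$\mathbb E[a;\iota>\delta u]\le\frac{\mathbb E[a\iota]}{\delta u}\le\frac{\delta k}N,\qquad\mathbb Ea^2\le\frac{\delta k}{Nu}.$$

(b) Let $Q_0$ be the expression $Q$ with $\iota$ replaced by zero. Since $f\ge q/\sqrt c$ and $f\ge\psi+1-\sqrt c$,

$$Q_0=\frac{f-q/\sqrt c}c+\frac q{2c^{3/2}}\ge\psi+F(c)\ge\psi+\ell(c).$$

We claim that $Q\ge\psi+\ell(c)-O_{c_0}(\sqrt\iota)(\psi+1)$. Because $Q\ge0$ and $\ell$ is bounded, it suffices to consider small $\iota$. If $c\ge\sqrt\iota$, use $Q\ge(1+\sqrt\iota)^{-2}Q_0$. Otherwise use $Q\ge f/(4\sqrt\iota)\ge(\psi+1)/(8\sqrt\iota)$.

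By (8), for all $a$,

$$\Lambda\ge a(\psi+\ell(c))-O_{c_0}(a\sqrt\iota+a^2)(\psi+1).$$

Average over $a$ and $s$, using that $\ell$ is affine. ∎

### D. Growth of the largest cosine

Lemma 5(a) is useful only if no direction aligns much earlier than the others. The next lemma ensures this.

**Lemma 6.** *There is an absolute $C_1$ with the following property. For each small $\delta>0$ there is $A=A(\delta)\ge6/\delta^2$ such that, with*

$$u_t=A\,\frac{d+k\log(2d/\rho)}N+(1+C_1\delta)\sigma t,$$

*we have $\|M_t\|\le u_t$ for all $t$ satisfying $u_t\le\delta$, with probability at least $1-3\rho$.*

*Proof.* Let

$$\bar a=\frac a{a+\omega}\sim\mathrm{Beta}(\tfrac k2,\tfrac{N-1}2),\qquad o=U^T\hat x_\perp=\frac{(I-M)s}{\sqrt q},\qquad V_t=\sum_{i<t}\bar a_io_io_i^T .$$

We first compare $M_t$ with $V_t$. Fix a unit $b\in\mathbb R^d$ and condition on $\mathcal F_t,s,a,\omega$. The variable $b^TU^T\hat z$ is sub-gaussian with variance proxy $\sin^2\theta/(N-1)$ and mean

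$$\mu=\cos\theta\;b^TU^T\hat p+\sin\theta\,\sqrt{\bar a}\;b^To .$$

Put $\beta=\delta(N-1)/2$. Gaussian linearization of the square, followed by Cauchy–Schwarz, gives

$$\mathbb Ee^{\beta(b^TU^T\hat z)^2}\le\frac{\exp\big(\beta\mu^2/(1-\delta\sin^2\theta)\big)}{\sqrt{1-\delta\sin^2\theta}}\le\exp\Big(\delta\sin^2\theta+\beta(b^TU^T\hat p)^2+\frac{\beta\bar a(b^To)^2}{1-\delta}\Big).$$

Since $P'=P-\hat p\hat p^T+\hat z\hat z^T$, the process

$$\exp\big(\beta\, b^T(M_t-V_t/(1-\delta))b-\delta\Theta_t\big)$$

is a supermartingale. By (5), its initial mean is at most $e^d$. Apply Ville's inequality on a $\delta$-net of size at most $(3/\delta)^d$. With probability at least $1-\rho$, for all $t$,

$$\|M_t\|\le(1-\delta)^{-3}\|V_t\|+O_\delta\big(d+\log(1/\rho)+\Theta_t\big)/N .$$

By Lemmas 2 and 4 and $\zeta_t\le\|M_t\|^d$, with probability at least $1-\rho$, for all $t$,

$$\beta_0\Theta_t\le\tfrac d4\log(Cn\|M_t\|/d)+\log(1/\rho).$$

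Use $\log u\le\eta u+\log(1/\eta)$, with $\eta$ small in terms of $\delta$, to absorb this term:

$$\|M_t\|\le(1-\delta)^{-4}\|V_t\|+O_\delta\big(d+\log(1/\rho)\big)/N.\tag{10}$$

We bound $V_t$ by the matrix exponential method of [10]. We have $\|o\|\le1$, and $\mathbb E[oo^T\mid\mathcal F_t]\preceq I/((1-\delta)d)$ while $\|M_t\|\le\delta$. Now take $\eta=\delta N/k$. By (5),

$$\mathbb E[e^{\eta\bar aoo^T}\mid\mathcal F_t]\preceq I+(\mathbb Ee^{\eta\bar a}-1)\,\mathbb E[oo^T\mid\mathcal F_t]\preceq e^{(1+O(\delta))\eta\sigma}I .$$

By the Golden–Thompson inequality, $e^{-(1+O(\delta))\eta\sigma t}\operatorname{tr}e^{\eta V_t}$ is a supermartingale when stopped at the first time $\|M_t\|>\delta$. With probability at least $1-\rho$, up to and including that time,

$$\|V_t\|\le(1+O(\delta))\sigma t+\eta^{-1}\log(d/\rho).$$

Together with (10), this gives $\|M_t\|\le u_t$ over the same range. In particular, stopping cannot occur while $u_t\le\delta$. ∎

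### E. Proof of Theorem 1

It suffices to obtain failure probability $C\rho$ and then rescale $\rho$. Set $\delta=(1-\alpha)/C_2$ for a large absolute $C_2$, so that $\alpha(1+C_1\delta)\le1-6\delta$.

Let $t_1$ be the last $t$ with $u_t\le\delta$, or zero if there is none. Then $\sigma t_1\le\delta$ and $u_{t_1}\ge\delta/2$. Let $\mathcal E_t=\{\|M_i\|\le u_i\text{ for all }i<t\}$ and $\mathcal E=\mathcal E_{t_1}$. By Lemma 6, $\mathbb P(\mathcal E)\ge1-3\rho$.

*General data.* For $t<t_1$, multiply the inequality in Lemma 5(a) by $u_{t+1}^\alpha$. By the choice of $\delta$,

$$u_{t+1}^\alpha\big(1-(1-6\delta)\sigma/u_t\big)\le u_t^\alpha .$$

Iterate, and bound the sum of the additive terms by $(1+\delta)\frac d2\int_0^{u_t}u^{\alpha-3/2}du$. For $t_0\le t\le t_1$ this gives

$$\mathbb E\big[e^{H_{t_0}-H_t}(\Psi_t+d)\mathbf 1_{\mathcal E_t}\,\big|\,\mathcal F_{t_0}\big]\le(\Psi_{t_0}+d)\Big(\frac{u_{t_0}}{u_t}\Big)^\alpha+\frac{1+\delta}{2\alpha-1}\frac d{\sqrt{u_t}}.\tag{11}$$

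After $t_1$, use Lemma 1. With $\bar u_t=u_{\min(t,t_1)}$, we get for every $t$

$$\mathbb E\big[e^{-H_t}\Psi_t\mathbf 1_{\mathcal E}\mid\mathcal F_0\big]\le C\big[(\Psi_0+d)(u_0/\bar u_t)^\alpha+d\,\bar u_t^{-1/2}\big]e^{-\gamma t}.\tag{12}$$

On the event in Lemma 2, $(\Psi_0+d)u_0^\alpha\le C\rho^{-3}d\varepsilon$. Since $K\ge t_1$, Markov's inequality and (3) give, with probability at least $1-C\rho$,

$$1-\zeta_K^{1/d}\le C\rho^{-4}(1+\varepsilon)\,e^{H_\infty-\gamma K}.\tag{13}$$

For $j=\min(k,d)$ we have $H=H^{(j)}$. Inserting (7) proves the first statement.

*Data satisfying Assumption 3.* By (7) and (13), it suffices to find a deterministic $j\in[1,d]$ such that

$$j\ge\frac d{C\log(2/\rho)},\qquad\mathbb P(k+Nc_t\ge j\text{ for all }t)\ge1-C\rho.\tag{14}$$

If $k\ge\kappa d$, take $j=\min(k,d)$. If $d\le C'\log(2/\rho)$, for a large constant $C'$, take $j=1$. Assume from now on that neither holds.

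By Lemmas 2 and 4, $\sup_t\log Z_t\le C_3d$ with probability at least $1-\rho$, for an absolute $C_3$. Whenever $\log Z_t\le C_3d$, at least half the eigenvalues of $M_t$ are at least $\lambda_0e^{-2C_3}$. Take

$$j=\max(1,\kappa e^{-2C_3}d),\qquad t_*=\lfloor e^{\kappa d/2}\rfloor .$$

Apply Assumption 3 to the span of the corresponding eigenvectors. A union bound shows that $k+Nc_t\ge j$ for all $t<t_*$, with additional failure probability at most $\kappa^{-1}e^{-\kappa d/2}\le\rho$. By (7), we may therefore also assume $H_{t_*}\le C\log(2/\rho)$.

It remains to treat $t\ge t_*$. Since $\alpha>1/2$ and $\bar u_t\ge\min(\sigma t,\delta/2)$, the right side of (12) is at most

$$C\big((\Psi_0+d)\sqrt{u_0}+d\big)(\sigma t)^{-1/2}.$$

In the present case $u_0\le Cd^2/N$. The scalar inequality $\log(1+\lambda\tan^2\phi)\le3\sqrt\lambda(\sec\phi-1)$, valid for $\lambda\le1$, gives

$$\log Z_t\le6\sqrt{d/N}\,\Psi_t.\tag{15}$$

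Hence, with probability at least $1-C\rho$,

$$\log Z_{t_*}\le C(2/\rho)^Cd^3/\sqrt{t_*}\le\rho/2,$$

provided $C'$ is large enough. On this event, apply Ville's inequality to $Z_t-1$ from time $t_*$. With conditional probability at least $1-\rho$, we have $Z_t\le2$ for all $t\ge t_*$. Then $M_t\succeq(\lambda_0/2)I$, so $Nc_t\ge2d\ge j$. This proves (14). ∎

### F. Proof of Theorem 2

We show that $\Delta_t$ cannot shrink quickly. Condition on $\mathcal F_t$ and $s$. Let $\Pi$ project onto the space orthogonal to $S$ and $W$. This is a subspace of $\mathcal Y$ of dimension $N-d+1$.

Let $q'=1-(x^T\hat z)^2$. By (2), the component of $\hat z$ in $\mathcal Y$ is $\sqrt{q'}\,v'$, where

$$v'=b_1v+b_2\hat\xi,\qquad b_2^2=1-b_1^2=\frac{a\omega}{(1-a)^2c+a\omega}.$$

Now $\Delta$ is the Gram determinant of the projection of $(\hat p,W)$ onto $S^\perp$. Hence

$$\frac\Delta{\Delta'}=\frac{\|\Pi\hat p\|^2}{\|\Pi\hat z\|^2}=\frac q{q'}\cdot\frac{\|\Pi v\|^2}{\|\Pi v'\|^2}.$$

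The new estimate lies in $\mathcal R(U_t)+\operatorname{span}(r)$, whose squared distance from $x$ is $q\omega/(a+\omega)$. Thus $q/q'\le1+a/\omega$.

If $d=1$, the second factor equals one. Otherwise put $u=\|\Pi v\|^2$ and $\mathcal Y_1=\mathcal R(\Pi)\cap v^\perp$, which has dimension $N-d$. Write

$$\Pi v/\sqrt u=\sqrt u\,v+\sqrt{1-u}\,v_1,$$

where $v_1\in\mathcal Y$ is a unit vector orthogonal to $v$ and $\mathcal Y_1$. Let $\eta=(\eta_1,\eta_2)$ be the coordinates of $\hat\xi$ along $v_1$ and $\mathcal Y_1$. Then

$$\|\Pi v'\|^2/u=X_1+X_2,\qquad X_1=\big\|b_1e_1+b_2\sqrt{(1-u)/u}\;\eta\big\|^2,\qquad X_2=b_2^2\|\eta_2\|^2 .$$

Condition also on $a$ and $\omega$. The law of $\eta$ is rotation invariant, and $\|\cdot\|^{-2}$ is superharmonic in dimension at least four. So $\mathbb EX_1^{-1}\le b_1^{-2}$. Also $\|\eta_2\|^2\sim\mathrm{Beta}(\frac{N-d}2,\frac{d-1}2)$, so

$$\mathbb E\|\eta_2\|^{-2}=1+\delta_1,\qquad\delta_1=\frac{d-1}{N-d-2}.$$

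By Cauchy–Schwarz, $(X_1+X_2)^{-1}\le b_1^4/X_1+b_2^4/X_2$. Therefore, for every $d\ge1$,

$$\mathbb E[\Delta/\Delta'\mid a,\omega]\le(1+a/\omega)(1+\delta_1b_2^2).$$

We offset the last factor with the growth of $\zeta$. Let $\beta=6\delta_1$ and $\mu=aq/D$. By (4),

$$\zeta/\zeta'=(1-\mu)\big(1-\mu+(a+\omega)\mu\big).$$

On the event $\{a\le\frac14,\ \omega\le\frac54\}$ we have $\zeta/\zeta'\le1-\mu/2$ and $b_2^2\le3a/D\le3a+3\mu$. Hence

$$(1+\delta_1b_2^2)(\zeta/\zeta')^\beta\le e^{3\delta_1a}\le1+6\delta_1a .$$

The complementary event has probability exponentially small in $N$. On it, the left side is at most $2(1+a+\omega)$, so by Cauchy–Schwarz it contributes $O(N^{-2})$ to the next expectation. Since $\mathbb E[a/\omega]=k/(N-3)$,

$$\mathbb E\big[(\Delta/\Delta')(\zeta/\zeta')^\beta\big]\le1+d\sigma_+,\qquad\sigma_+=(1+Cm/n)\sigma .$$

Thus $\Delta_t^{-1}\zeta_t^{-\beta}e^{-d\sigma_+t}$ is a supermartingale. By Lemma 2 and Hölder's inequality, its initial mean is at most $e^{Cd\sqrt{d/n}}$. By (3), $\zeta_t\ge\zeta^*$ forces $\Delta_t^{-1}\ge e^{dL}$. Ville's inequality gives

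$$\mathbb P\big(\max_{t\le K}\zeta_t\ge\zeta^*\big)\le\exp\Big(d\big[\sigma_+K+C\sqrt{d/n}-L\big]\Big),$$

which proves the theorem. ∎

The same supermartingale and Jensen's inequality also give

$$\mathbb E\Delta_t^{-1/d}\le\exp\big(\sigma_+t+C\sqrt{d/n}\big).\tag{16}$$

### G. Proof of Theorem 3

The hypothesis $\varepsilon\to0$ implies $(m/n)\log(2d)\to0$, and it persists when $\alpha$ is increased. Let $T=e^{\sigma t}(1-\zeta_t^{1/d})$. By (3) and (16), $\mathbb ET^{-1}\le1+o(1)$. It suffices to find random weights $X\in[0,1]$ with

$$\mathbb EX\to1,\qquad\mathbb E[XT]\le1+o(1).\tag{17}$$

Indeed, these give $\mathbb E[X(T+T^{-1}-2)]\to0$, and hence $T\to1$ in probability.

If $\sigma t\to0$, take $X=1$. Passing to subsequences, we may therefore assume that $\sigma t$ is bounded away from zero. We compare $\Psi/d$ with

$$Y(\tau)=(1-e^{-\tau})^{-1/2}-1,\qquad\text{which solves}\quad Y'=-Y-F(1-e^{-\tau}).$$

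Fix $\rho$ and a small $\delta$, and let $\alpha=1-C_2\delta$. Then $u_0\to0$. Choose $t_0\le t_1$ so that $u_{t_0}\to0$ slowly enough that $\varepsilon\le u_{t_0}^{\alpha-1/2}$ and $d/n=o(u_{t_0})$. By Lemma 2, (7), (12) and (14), the event

$$\mathcal A=\{\Psi_{t_0}+d\le C_{\delta,\rho}\,d\,u_{t_0}^{-1/2}\}$$

has probability $1-O_\delta(\rho)$, for a suitable constant $C_{\delta,\rho}$.

On $\mathcal A$, (15) gives $\log Z_{t_0}=o(d)$. With $j$ as in (14), Lemma 4 then gives

$$\mathbb E\big[e^{\beta_0(H^{(j)}_\infty-H^{(j)}_{t_0})}\mid\mathcal F_{t_0}\big]\le1+o(1)\quad\text{on }\mathcal A .$$

So the weights $X_i=e^{H_{t_0}-H_i}\mathbf 1_{\mathcal A\cap\mathcal E}$ satisfy $\mathbb EX_i\ge1-O_\delta(\rho)-o(1)$, uniformly in $i\ge t_1$. Put $\mu_i=\mathbb E[X_i\Psi_i]/d$.

*At time $t_1$.* We have $u_{t_1}\to\delta$ and $\sigma t_1\to\delta/(1+C_1\delta)$. On $\mathcal A$, the first term on the right of (11) is $o(d)$. Hence $\mu_{t_1}+\mathbb EX_{t_1}\le(1+O(\delta))\delta^{-1/2}+o(1)$, and so

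$$\mu_{t_1}\le Y(\sigma t_1)+O(\sqrt\delta)+O_\delta(\rho)+o(1).$$

*For $t_1\le i\le\tau_*/\sigma$, with $\tau_*$ fixed.* By (3), (16) and Jensen's inequality, $\mathbb E\operatorname{tr}M_i/d\le1-e^{-\sigma i}+o(1)$. Apply Lemma 5(b) with the tangent at $1-e^{-\sigma i}$. This line is decreasing and is $O_\delta(1)$ on $[0,1]$, so

$$\mu_{i+1}\le(1-\sigma+o(\sigma))\mu_i-\sigma F(1-e^{-\sigma i})+\sigma\big(O_\delta(\rho)+o(1)\big).$$

Up to the error terms, this is Euler's scheme for $Y$ with step $\sigma\to0$. Consequently, throughout this range,

$$\mu_i\le Y(\sigma i)+O(\sqrt\delta)+O_\delta(\rho)+o(1).$$

*For later times.* Lemma 1 gives $\mu_{i+1}\le e^{-\gamma}\mu_i$. By hypothesis $(\sigma-\gamma)t\to0$, and $e^\tau Y(\tau)\to1/2$ as $\tau\to\infty$.

Choose $\tau_*$ large, then $\delta$ small, then $\rho$ small. A diagonal argument produces weights $X$ with $\mathbb EX\to1$ and $\mathbb E[X\Psi_t]/d\le(1+o(1))Y(\sigma t)$.

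The function $\varphi(u)=1-(1+u)^{-2}$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(Y(\tau))=e^{-\tau}$. By (3) and Jensen's inequality,

$$\mathbb E[XT]\le e^{\sigma t}\varphi\big(\mathbb E[X\Psi_t]/d\big)\le1+o(1).$$

This proves (17). The last statement of the theorem follows by substitution. ∎

## VI. DISCUSSION AND CONCLUSION

Under the conditions of Theorem 3, Adaptive GROUSE has a deterministic limiting learning curve. For large $d$, the similarity rises from near zero to near one around iteration $\frac{(n-d)d}{m-d}\log d$, within a window of order $\frac{(n-d)d}{m-d}$. No choice of data makes this transition occur appreciably earlier.

Several questions remain open. We have not shown that the terms $\log(1+\varepsilon)$ and $d/(m-d)$ in Theorem 1 are necessary. The latter matters only when $m-d\ll d$ and the data fail Assumption 3. Theorem 2 concerns this algorithm and does not rule out faster ones. Finally, our proofs use noiseless data and the rotation invariance of Gaussian measurements, so noise and entrywise designs would need further arguments.
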